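# On the Number of Relaxations Needed for the Semidefinite Affine Rank Feasibility Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many semidefinite programs, fixed in advance, are needed to recover every $n\times n$ positive semidefinite matrix of rank $k$ from $m$ given linear measurements. Let $d=n(n+1)/2-m$. The known bounds raise a condition number of the measurements to the power $k(n-k)$ or $d+1$. We lower the exponent to at most $\min\{d,k\sqrt{2d}\}$ and prove that this is optimal up to a constant factor. The exponent $k\sqrt{2d}$ is achieved by random projections of rank about $\sqrt{2d}$, which do not depend on the data. We also show that a single program suffices for generic measurements exactly when $(d+1)k<n$.

## Introduction

Given symmetric matrices $M_1,\dots,M_m\in\mathbb S_n$, a vector $y\in\mathbb R^m$ and an integer $1\le k<n$, the *Semidefinite Affine Rank Feasibility (SARF)* problem is

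$$
\text{find } X\in\mathbb S_n\quad\text{subject to}\quad \langle M_r,X\rangle=y_r\ \ (r=1,\dots,m),\quad X\succeq0,\quad \operatorname{rank}X=k. \tag{1}
$$

It includes phase retrieval and power system state estimation. In such applications the matrices $M_r$ stay fixed while $y$ changes, so one would like a short list of convex programs that serves every $y$.

For Gaussian measurements with $m\ge Cnk$, trace minimization alone does so with high probability (Kabanava et al., 2016). Deterministic measurements may require several objectives. Ashraphijuo, Madani, and Lavaei (2016) proved that finitely many suffice for generic $M_r$ when $m>k(2n-k)$. Molybog and Lavaei (2019) bounded their number by

$$
\min\left\{\Big(\frac{C\sqrt k}{r(H)}\Big)^{k(n-k)},\ \Big(\frac{3\kappa\sqrt k}{r(H)}\cdot\frac{\max\{\|y\|_2^2,1\}}{\min\{\|y\|_2^2,1\}}\Big)^{d+1}\right\},\qquad d=\frac{n(n+1)}2-m. \tag{2}
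$$

Here $r(H)$ measures the nondegeneracy of the $M_r$, and $\kappa$ bounds $\sigma_1(X)/\sigma_k(X)$. To our knowledge, (2) is the best general bound so far. Its exponents are the dimensions of two sets that are covered by small balls.

Other methods for (1) do not use a list of objectives. They include symbolic computation (Naldi, 2016), sum-of-squares relaxations for approximate rank-one solutions (Barak, Kothari, and Steurer, 2017), and linear algebra on tensor powers for generic planted solutions (Johnston, Lovitz, and Vijayaraghavan, 2023).

The present paper determines the worst-case exponent up to a constant factor. It is $\min\{d,k\sqrt d\}$, which is of smaller order than both exponents in (2) whenever $k^2\ll d\ll n^2$.

Several earlier ideas are close to ours. Our upper bound guesses vectors near the kernel of the solution, as the kernel attack on MinRank does over finite fields (Goubin and Courtois, 2000). The number of vectors obeys the same triangular rule as the rank bound of Barvinok (1995) and Pataki (1998). Amsel et al. (2025) showed that about $\sqrt d$ adaptive matrix-vector products suffice to approximate a matrix from a $d$-dimensional linear family. Lemma 3 below is a statement of this kind, and its proof uses exchangeability of leverage scores, as in Cohen et al. (2015). The threshold for a single program is related to the Helly argument of Li, Poon, and Sze (2009) for higher-rank numerical ranges.

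## Notation

The set of orthogonal projections of rank $k$ in $\mathbb S_n$ is $\mathcal T_{n;k}$, and $P^\perp=I-P$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Inner products and distances are Frobenius unless stated otherwise. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## Problem Formulation

A **class** of problems is a tuple of linearly independent matrices $M_1,\dots,M_m$. Its kernel

$$\mathcal K=\{Z\in\mathbb S_n:\langle M_r,Z\rangle=0\text{ for all }r\}$$

has dimension $d$, and we assume $d\ge1$. The **SDP relaxation** with objective $N\in\mathbb S_n$ is

$$
\text{minimize } \langle N,X\rangle\quad\text{subject to}\quad\langle M_r,X\rangle=y_r\ \ (r=1,\dots,m),\quad X\succeq0. \tag{3}
$$

We say that $N$ **recovers** $X^*\succeq 0$ if $X^*$ is the unique optimal solution of (3) for $y_r=\langle M_r,X^*\rangle$. Let $\tau$ be the least number of objectives such that every positive semidefinite matrix of rank $k$ is recovered by one of them. Solving these $\tau$ programs exactly either produces a solution of (1) or shows that none exists.

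The objectives behind (2) are projections of rank $n-k$. Our main upper bound also uses projections, but allows a smaller rank. Our lower bounds hold for arbitrary symmetric objectives.

## Main Results

The conditioning of a class is measured by

$$\gamma=\min\big\{\|P^\perp ZP^\perp\|_F:\ P\in\mathcal T_{n;k},\ Z\in\mathcal K,\ \|Z\|_F=1\big\}\in[0,1].$$

**Definition 1.** *A property is generic if it holds on an open dense set of classes.*

Lemma 2 shows that $\gamma>0$ is generic when $m>k(2n-k)$, and that $\gamma\ge r(H)/\sqrt2$. Our upper bounds therefore remain true with $r(H)/\sqrt2$ in place of $\gamma$.

Let $s$ be the largest integer with $s(s+1)/2\le d$. Then $1\le s<\sqrt{2d}$. If $\gamma>0$, the map $Z\mapsto P^\perp ZP^\perp$ embeds $\mathcal K$ in a copy of $\mathbb S_{n-k}$, so $s\le n-k$.

**Theorem 1.**

*(a) Every class with $\gamma>0$ satisfies*

$$
\tau\le\min\left\{Ckn\log\frac{2n}{\gamma}\cdot\Big(\frac{C\sqrt k\,d^{13}}{\gamma}\Big)^{ks},\ \ \Big(1+\frac{2\sqrt k}{\gamma}\Big)^{d}\right\}. \tag{4}
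$$

*The first bound is achieved by projections of rank $s$, and the second by projections of rank $n-k$.*

*(b) Let $n\ge136k$ and $136^2\le\bar d\le n(n+1)/2$. There are classes with $\bar d/64\le d\le\bar d$ and arbitrarily small $\gamma>0$ for which*

$$\tau\ge\gamma^{-c\min\{d,\,k\sqrt d\}}.$$

*(c) The property $\tau=1$ is generic if and only if $(d+1)k<n$.*

*Proof.* Part (a) follows from Theorems 2 and 3 in the section "Proofs". Parts (b) and (c) are Theorems 4 and 5. □

The exponent $ks$ never exceeds $k(n-k)$, and neither bound in (4) involves $\kappa$ or $y$. For example, let $k$ be fixed, $d=n$ and $\gamma\ge n^{-O(1)}$. Then both exponents in (2) are linear in $n$, whereas (4) gives $\exp(O(\sqrt n\log n))$ programs.

Taking logarithms in (4) gives the following.

**Corollary 1.** *Fix $k$ and $a>0$. If $\gamma\ge(\log n)^{-a}$ and*

$$m\ge\frac{n(n+1)}2-a\Big(\frac{\log n}{\log\log n}\Big)^2,$$

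*then polynomially many SDP relaxations solve every instance in the class.*

The bound (2) needs $d=O(\log n)$ for this conclusion, even when $r(H)$ is constant. For generic classes, part (c) reaches $d$ of order $n/k$ with one program and no quantitative assumption on $\gamma$. That objective is only shown to exist, and it need not be a projection.

## Proofs

Call $N$ *good for* $P\in\mathcal T_{n;k}$ if $\langle N,Z\rangle>0$ for every nonzero $Z\in\mathcal K$ with $P^\perp ZP^\perp\succeq0$.

**Lemma 1.** *If $N$ is good for $P$, then $N$ recovers every $X^*\succeq0$ that has the same range as $P$.*

*Proof.* Let $X\ne X^*$ be feasible and put $Z=X-X^*\in\mathcal K$. Then $P^\perp ZP^\perp=P^\perp XP^\perp\succeq0$, so $\langle N,X\rangle>\langle N,X^*\rangle$. □

We next compare the two measures of conditioning. Molybog and Lavaei (2019) normalize the class so that the vectorized lower triangles of the $M_r$ are orthonormal. Their $r(H)$ is the smallest singular value of the matrix whose columns are the vectorized lower triangular parts of $M_rU$. It is minimized over lower triangular $U\in\mathbb R^{n\times k}$ with orthonormal columns, and over a family of coordinate permutations that contains the identity.

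**Lemma 2.** *Let $m>k(2n-k)$. Then $\gamma>0$ generically, and $\gamma\ge r(H)/\sqrt2$ always.*

*Proof.* The space $\mathcal L_P=\{D\in\mathbb S_n:P^\perp DP^\perp=0\}$ has dimension $nk-k(k-1)/2$. The union of these spaces is a semialgebraic cone of dimension at most $k(2n-k)$. A generic subspace of codimension $m$ meets it only at zero, which proves the first claim.

Suppose $r(H)>0$, and write $P=UU^T$ with $U\in\mathbb R^{n\times k}$ lower triangular. For lower triangular $W\in\mathbb R^{n\times k}$, the matrix $D=(WU^T+UW^T)/2\in\mathcal L_P$ satisfies

$$\sum_r\langle M_r,D\rangle^2\ge r(H)^2\|W\|_F^2\ge r(H)^2\|D\|_F^2 .$$

Thus $W\mapsto D$ is injective, and by dimension it is onto $\mathcal L_P$. By the normalization, the left side is at most $2\operatorname{dist}(D,\mathcal K)^2$. So the smallest angle between $\mathcal L_P$ and $\mathcal K$ has sine at least $r(H)/\sqrt2$. It remains to note that $\operatorname{dist}(Z,\mathcal L_P)=\|P^\perp ZP^\perp\|_F$. □

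The square root in Theorem 1 comes from the next lemma. For $G\in\mathbb R^{n\times s}$, define the seminorm

$$|Y|_G=\big(\|YG\|_F^2+\|G^TYG\|_F^2\big)^{1/2},$$

and put $\alpha=(2d)^{-5/2}/72$.

**Lemma 3.** *Let $\mathcal Y\subseteq\mathbb S_n$ be a subspace of dimension $d$, and let $G$ have independent standard Gaussian entries. With probability at least $1/(4d)$, every $Y\in\mathcal Y$ satisfies $|Y|_G\ge\alpha\|Y\|_F$.*

*Proof.* Let $g_1,\dots,g_s$ be the columns of $G$, and draw two more independent Gaussian vectors $g_{s+1},g_{s+2}$. Let $\Pi$ be the orthogonal projection onto

$$\big\{(g_i^TYg_j)_{1\le i<j\le s+2}:Y\in\mathcal Y\big\}.$$

This subspace has dimension at most $d$, while there are $\binom{s+2}2\ge d+1$ coordinates. Since each $Y$ is symmetric, permuting the $g_i$ permutes the coordinates. Hence all diagonal entries of $\Pi$ have the same law. For the coordinate $f=(s+1,s+2)$ we obtain

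$$\mathbb E[1-\Pi_{ff}]\ge\frac1{d+1}\ge\frac1{2d}. \tag{5}$$

Condition on a matrix $G$ for which the conclusion fails, and fix $Y\in\mathcal Y$ with $\|Y\|_F=1$ and $|Y|_G<\alpha$. Put

$$\phi=g_{s+1}^TYg_{s+2},\qquad R=\sum_{i<j,\ (i,j)\ne f}(g_i^TYg_j)^2 .$$

Every $v$ in the range of $\Pi$ satisfies $v_f^2\le\Pi_{ff}\|v\|_2^2$. Therefore

$$1-\Pi_{ff}\le\frac R{\phi^2+R}\le\Big(\frac R{\phi^2}\Big)^{1/5}.$$

Taking expectations over the two new vectors gives

$$\mathbb E R\le\|G^TYG\|_F^2+2\|YG\|_F^2\le2\alpha^2.$$

Also, $\phi$ has the law of $\xi_0\big(\sum_i\lambda_i(Y)^2\xi_i^2\big)^{1/2}$ for independent standard Gaussians $\xi_i$. Since $\sum_i\lambda_i(Y)^2=1$, Jensen's inequality gives

$$\mathbb E|\phi|^{-1/2}\le\big(\mathbb E|\xi_0|^{-1/2}\big)^2=(1.720\ldots)^2<3.$$

By Hölder's inequality,

$$\mathbb E[1-\Pi_{ff}\mid G]\le(2\alpha^2)^{1/5}\,3^{4/5}=\frac1{4d}.$$

For all other $G$, this conditional expectation is at most $1$. By (5), those $G$ have probability at least $1/(4d)$. □

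We now show that a random projection of rank $s$ has a fair chance of being good once its range is nearly orthogonal to that of the solution.

**Lemma 4.** *Let $\gamma>0$. For suitable absolute constants, set*

$$\Gamma=\frac{C\sqrt k\,d^{13}}\gamma,\qquad \varepsilon=\frac{c\gamma}{d^{12}},\qquad\rho=\frac{\varepsilon}{66dsn}.$$

*Fix $P_0\in\mathcal T_{n;k}$. With probability at least $\Gamma^{-ks}$, a uniformly random $N\in\mathcal T_{n;s}$ is good for every $P\in\mathcal T_{n;k}$ with $\|P-P_0\|_2\le\rho$.*

*Proof.* Write $N=G(G^TG)^{-1}G^T$ with $G$ standard Gaussian, and $P_0=UU^T$ with $U\in\mathbb R^{n\times k}$. Then $G=G_0+U\Delta$, where $G_0=P_0^\perp G$ and $\Delta=U^TG$ are independent. Put $q=n-k\ge s$, and consider five events:

1. $|Y_0|_G\ge\alpha\|Y_0\|_F$ for all $Y_0\in P_0^\perp\mathcal KP_0^\perp$.
2. $\|U^TZG_0\|_F^2\le32d^2s\|Z\|_F^2$ for all $Z\in\mathcal K$.
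3. $\|G_0\|_F^2\le32dsq$.
4. $\sigma_s(G_0)^2\ge q/(1024e\,d^2s^4)$.
5. $\|\Delta\|_F\le\varepsilon$.

*Probability of the events.* Event 1 has probability at least $1/(4d)$ by Lemma 3. For an orthonormal basis $(Z_i)$ of $\mathcal K$, we have $\mathbb E\sum_i\|U^TZ_iG_0\|_F^2\le ds$. Also $\mathbb E\|G_0\|_F^2=sq$. By Markov's inequality, events 2 and 3 each fail with probability at most $1/(32d)$.

For event 4, let $\delta_j$ be the distance from column $j$ of $G_0$ to the span of the other columns. Then

$$\sigma_s(G_0)^{-2}\le\operatorname{tr}(G_0^TG_0)^{-1}=\sum_j\delta_j^{-2},$$

and $\delta_j^2$ is chi-squared with $p=q-s+1\ge q/s$ degrees of freedom. The Chernoff bound gives $\Pr(\delta_j^2\le tp)\le(et)^{p/2}\le\sqrt{et}$ for $t\le1/e$. Taking $t=1/(e(32ds)^2)$ shows that event 4 fails with probability at most $1/(32d)$.

Events 1–4 depend only on $G_0$ and hold together with probability at least $1/(8d)$. Event 5 is independent of them. It holds if all entries of $\Delta$ have absolute value at most $\varepsilon/\sqrt{ks}$. Hence all five hold with probability at least

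$$\frac1{8d}\Big(\frac{\varepsilon}{3\sqrt{ks}}\Big)^{ks}\ge\Gamma^{-ks},$$

where we used $s\le d$ and $8d\le8\binom{s+2}2\le24^s$.

*Consequences of the events.* Since $G^TG=G_0^TG_0+\Delta^T\Delta$, we have $\|G\|_2^2\le33dsq$, and $G^TG$ has condition number $\mu\le Cd^3s^5$.

Let $\|P-P_0\|_2\le\rho$. Take $Z\in\mathcal K$ with $\|Z\|_F=1$ and $Y=P^\perp ZP^\perp\succeq0$, and put $Y_0=P_0^\perp ZP_0^\perp$. Then $\|Y-Y_0\|_F\le2\rho$. By the choice of $\rho$, each of

$$Y-Y_0,\qquad (Y-Y_0)G,\qquad G^T(Y-Y_0)G$$

has Frobenius norm at most $\varepsilon$. For small $c$ we have $\varepsilon\le\alpha\gamma/6$. Event 1 and $\|Y\|_F\ge\gamma$ then give

$$|Y|_G\ge\alpha\|Y\|_F-3\varepsilon\ge\tfrac\alpha2\|Y\|_F .$$

Let $\theta=\operatorname{tr}(G^TYG)/\|Y\|_F$. Because $Y\succeq0$, we have $\|YG\|_F^2\le\theta\|Y\|_F^2$ and $\|G^TYG\|_F\le\theta\|Y\|_F$. Thus $\theta+\theta^2\ge\alpha^2/4$, which implies

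$$\operatorname{tr}(G^TYG)\ge\alpha^2\gamma/8. \tag{6}$$

The error $E=G^T(Z-Y)G$ equals

$$\Delta^TU^TZG_0+G_0^TZU\Delta+\Delta^TU^TZU\Delta+G^T(Y_0-Y)G.$$

By events 2 and 5, $\|E\|_F\le14d\sqrt s\,\varepsilon$. With $W=(G^TG)^{-1}$, inequality (6) yields

$$\langle N,Z\rangle=\langle W,G^TYG\rangle+\langle W,E\rangle\ge\lambda_s(W)\Big(\frac{\alpha^2\gamma}8-14\mu ds\,\varepsilon\Big).$$

We have $\alpha^{-2}\le Cd^5$ and $\mu ds\le Cd^4s^6\le Cd^7$. So the right side is positive when the constant in $\varepsilon$ is small enough. □

**Theorem 2.** *Let $\gamma>0$ and $0<\beta<1$. Draw*

$$T\ge\Gamma^{ks}\Big(Ckn\log\frac{2n}\gamma+\log\frac1\beta\Big)$$

*independent uniform projections of rank $s$. With probability at least $1-\beta$, every positive semidefinite matrix of rank $k$ is recovered by one of them.*

*Proof.* For $0<\rho\le1$, the set $\mathcal T_{n;k}$ has a $\rho$-net in the spectral norm of size at most $(C/\rho)^{k(n-k)}$ (Szarek, 1982). For the $\rho$ of Lemma 4, the logarithm of this size is at most $Ckn\log(2n/\gamma)$. At a given net point, all $T$ draws miss the event of Lemma 4 with probability at most $\exp(-T\Gamma^{-ks})$. A union bound and Lemma 1 finish the proof. □

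**Theorem 3.** *If $\gamma>0$, then at most $(1+2\sqrt k/\gamma)^d$ projections of rank $n-k$ suffice to recover every positive semidefinite matrix of rank $k$.*

*Proof.* Let $\pi$ be the orthogonal projection of $\mathbb S_n$ onto $\mathcal K$. The set $\pi(\mathcal T_{n;k})$ lies in a $d$-dimensional ball of radius $\sqrt k$. Choose a maximal subset $\{\pi(P_j)\}$ with pairwise distances at least $\gamma$. Comparing volumes bounds its size by $(1+2\sqrt k/\gamma)^d$.

Given $P$, take $j$ with $\|\pi(P-P_j)\|_F<\gamma$. For a unit $Z\in\mathcal K$ with $Y=P^\perp ZP^\perp\succeq0$,

$$\langle P_j^\perp,Z\rangle=\operatorname{tr}Y+\langle P-P_j,Z\rangle>\|Y\|_F-\gamma\ge0.$$

So $P_j^\perp$ is good for $P$. □

For the lower bound, we construct measurements that are constant along large affine families of factors $U$ of $X=UU^T$. After a small perturbation, any one objective recovers only a small part of a typical family.

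Fix positive integers $b$ and $l$, and put

$$h=bl,\qquad a=68h,\qquad\nu=2ab=136b^2l,\qquad m_0=4\nu l=544h^2 .$$

Among skew-symmetric $a\times a$ matrices, those of rank at most $a/2$ form a cone of codimension $\binom{34h}2\ge m_0$. Fix an $m_0$-dimensional space $\mathcal W$ of skew-symmetric matrices that meets this cone only at zero. Let $\mathcal M_0\subset\mathbb S_\nu$ consist of the matrices

$$M_\Lambda=\begin{pmatrix}0&I_b\otimes\Lambda\\-I_b\otimes\Lambda&0\end{pmatrix},\qquad\Lambda\in\mathcal W.$$

Each nonzero $M_\Lambda$ has more than $ab/2$ positive eigenvalues. By compactness, there is $\eta>0$ such that $\lambda_{ab/2}(M)\ge2\eta\|M\|_F$ on $\mathcal M_0$.

Cut each column of $U\in\mathbb R^{\nu\times l}$ into $2b$ pieces of length $a$. Collect the pieces from the upper half as the columns of $A\in\mathbb R^{a\times h}$. Collect those from the lower half, in the same order, as the columns of $B$. Writing $U=U(A,B)$, we have

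$$\langle M_\Lambda U(A,B),U(A',B')\rangle=\operatorname{tr}(A'^T\Lambda B)-\operatorname{tr}(B'^T\Lambda A). \tag{7}$$

Since $A^T\Lambda A$ and $B^T\Lambda B$ are skew-symmetric, (7) vanishes when $(A',B')$ is $(0,AS)$ or $(BS,0)$ with $S\in\mathbb S_h$.

In Lemma 5 and Theorem 4, the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the dimensions and on the fixed choices in the construction. They do not depend on $\varepsilon$ or on the objective.

**Lemma 5.** *Let $\varepsilon>0$ be small. Suppose the measurements span a space $\mathcal M\subset\mathbb S_\nu$ such that $\operatorname{dist}(M,\mathcal M_0)\le\varepsilon\|M\|_F$ for all $M\in\mathcal M$. For every $N\in\mathbb S_\nu$, the set*

$$\mathcal R=\{(A,B):\ \|A\|_F,\|B\|_F\le1,\ \ N\text{ recovers }U(A,B)U(A,B)^T\}$$

*has Lebesgue measure $O(\varepsilon^{h^2/1024})$.*

*Proof.* For small $\varepsilon$, we have $\lambda_{ab/2}(M)\ge\eta\|M\|_F$ on $\mathcal M$. Applied to $-M$, this shows that $\mathcal M$ contains no nonzero positive semidefinite matrix. Two facts follow: the set

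$$\mathcal D=\{D\in N+\mathcal M:D\succeq0\}$$

is compact, and $\mathcal M^\perp$ contains a positive definite matrix. Every feasible instance is therefore strictly feasible. By strong duality, if $UU^T$ is optimal, then $DU=0$ for some $D\in\mathcal D$.

*Normalizing the objective.* If $\mathcal D$ is empty, so is $\mathcal R$. If $\mathcal D=\{0\}$, the objective is constant on each feasible set and no optimum is unique. If $\mathcal D$ is one nonzero matrix, $\mathcal R$ lies in a proper subspace.

In the remaining case, rescale $N$ so that $\mathcal D$ has diameter $1$. Adding an element of $\mathcal M$ to $N$ does not change $\mathcal R$. So we may assume that $N\in\mathcal D$ and that $\|N-D'\|_F=1$ for some $D'\in\mathcal D$. Since $N\succeq N-D'\in\mathcal M$, we get $\lambda_{ab/2}(N)\ge\eta$.

As $N\preceq2\operatorname{diag}(N_{11},N_{22})$, one of the two diagonal blocks of size $ab$ has at least $ab/4$ eigenvalues that are at least $\eta/2$. Assume it is $N_{22}$. The other case is the same with $A$ and $B$ exchanged. There is then an orthogonal projection $\Pi$ of the space $\mathbb R^{a\times h}$, of rank $ah/4$, such that

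$$\langle NU(0,B'),U(0,B')\rangle\ge\tfrac\eta2\|\Pi(B')\|_F^2\quad\text{for all }B'. \tag{8}$$

*Two recovered points.* Suppose $(A,B_1),(A,B_2)\in\mathcal R$ and $B_1-B_2=AS$ with $S$ symmetric. Put $U_i=U(A,B_i)$ and $V=U_1-U_2=U(0,AS)$. Choose $D_i\in\mathcal D$ with $D_iU_i=0$. Then $NU_i=(N-D_i)U_i$, and $N-D_i$ is within distance $\varepsilon$ of $\mathcal M_0$. By (7),

$$|\langle NU_i,V\rangle|\le\varepsilon\|U_i\|_F\|V\|_F\le3\varepsilon.$$

Subtracting and using (8) gives

$$\|\Pi(AS)\|_F^2\le12\varepsilon/\eta. \tag{9}$$

*Averaging.* Draw independently $A$ from the unit ball, $B$ from the ball of radius $2$, and $S_1,S_2$ from the unit ball of $\mathbb S_h$, all uniformly. Given $A$ and $S_i$, the matrix $B+AS_i$ is uniform on a ball of radius $2$ that contains the unit ball. Hence

$$p=\Pr[(A,B+AS_i)\in\mathcal R]$$

is a fixed multiple of the measure of $\mathcal R$. The events for $i=1,2$ are independent given $(A,B)$. By the Cauchy–Schwarz inequality, (9) holds for $S=S_1-S_2$ with probability at least $p^2$.

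Let $\delta=\varepsilon^{1/4}$ and $j=\lceil h/8\rceil$. The matrix $S$ has bounded density and bounded support. By Weyl's integration formula, its eigenvalues have joint density $O\big(\prod_{u<v}|\lambda_u-\lambda_v|\big)$. So at least $j$ of them lie in $[-\delta,\delta]$ with probability

$$O(\delta^{j(j+1)/2})=O(\varepsilon^{h^2/512}).$$

Now fix an $S$ with fewer than $h/8$ such eigenvalues. The matrices $E$ in the range of $\Pi$ that annihilate the corresponding eigenvectors form a space of dimension at least $ah/4-ah/8=ah/8$. On this space, $\|ES\|_F\ge\delta\|E\|_F$. Passing to the adjoint, the map $A\mapsto\Pi(AS)$ has at least $ah/8$ singular values that are at least $\delta$. The probability of (9) over $A$ is therefore

$$O\big((\sqrt\varepsilon/\delta)^{ah/8}\big)=O(\varepsilon^{ah/32}).$$

Altogether, $p^2=O(\varepsilon^{h^2/512})$. □

**Theorem 4.** *For $n\ge136k$ and $136^2\le\bar d\le n(n+1)/2$, there are classes with $\bar d/64\le d\le\bar d$, arbitrarily small $\gamma>0$, and $\tau\ge\gamma^{-c\min\{d,k\sqrt d\}}$.*

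*Proof.* Use the construction above with

$$l=\min\Big\{k,\Big\lfloor\frac{\sqrt{\bar d}}{136}\Big\rfloor\Big\},\qquad b=\Big\lfloor\Big(\frac{\sqrt{\bar d}}{136\,l}\Big)^{1/2}\Big\rfloor,$$

and put $t=\lfloor k/l\rfloor$ and $d=\nu(\nu+1)/2-m_0$. Then $\sqrt{\bar d}/4\le\nu\le\sqrt{\bar d}$ and $\nu^2/4\le d\le\nu^2$, so $d$ lies in the stated range. Moreover,

$$h^2=\nu l/136\ge c\min\{d,k\sqrt d\}.$$

We also have $t\nu\le n$. Indeed, if $l=k$, then $t\nu=\nu\le n$. If $l<k$, then $b=1$ and $t\nu\le136k$.

*Choosing the perturbation.* Let $\mathcal B$ be the set of tuples in $(\mathbb S_\nu)^d$ that have a nontrivial linear combination of rank less than $4l$. Symmetric matrices of such rank form a set of dimension at most $m_0$. So $\mathcal B$ is semialgebraic, of dimension at most

$$(d-1)+(d-1)\dim\mathbb S_\nu+m_0=d\dim\mathbb S_\nu-1.$$

Some nonzero polynomial $F$ therefore vanishes on $\mathcal B$.

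Let $z^0$ be an orthonormal basis of $\mathcal M_0^\perp$, and let $F_0$ be the lowest nonzero homogeneous part of $F(z^0+\cdot)$. Choose a closed ball with center $w$, $\|w\|\le1$, and radius $\rho_0>0$ on which $F_0$ has no zero. For small $\varepsilon>0$, the polynomial $F$ then has no zero within distance $\rho_0\varepsilon$ of

$$(Z_1,\dots,Z_d)=z^0+\varepsilon w.$$

Let $Z=\sum_ix_iZ_i$ with $\|x\|_2=1$. If $Z-E$ has rank less than $4l$ for a symmetric $E$, then the tuple $(Z_i-x_iE)_i$ lies in $\mathcal B$. This forces $\|E\|_F\ge\rho_0\varepsilon$. Consequently,

$$\sigma_{4l}(Z)=\Omega(\varepsilon)\|Z\|_F\quad\text{on }\mathcal K'=\operatorname{span}\{Z_i\}. \tag{10}$$

Since $\|w\|\le1$, the space $\mathcal M=(\mathcal K')^\perp$ satisfies the hypothesis of Lemma 5.

*Passing to size $n$ and rank $k$.* Let $\iota(Z)=\operatorname{diag}(Z,\dots,Z,0)\in\mathbb S_n$, with $t$ copies of $Z$, and take a class with kernel $\mathcal K=\iota(\mathcal K')$. For $P\in\mathcal T_{n;k}$, the matrix $\iota(Z)-P^\perp\iota(Z)P^\perp$ has rank at most $2k<4tl$. Hence

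$$\|P^\perp\iota(Z)P^\perp\|_F\ge\sigma_{4tl}(\iota(Z))=\sigma_{4l}(Z),$$

and (10) gives $\gamma=\Omega(\varepsilon)$.

Let $N_1,\dots,N_\tau$ be a shortest list for this class. Given $U\in\mathbb R^{\nu\times l}$, choose $X\succeq\iota(UU^T)$ of rank exactly $k$, and let $N_j$ recover $X$. If $Z\in\mathcal K'$ is nonzero and $UU^T+Z\succeq0$, then $X+\iota(Z)\succeq0$, so $\langle N_j,\iota(Z)\rangle>0$. Thus $\iota^*(N_j)$ recovers $UU^T$ for the measurements $\mathcal M$, where $\iota^*$ is the adjoint of $\iota$.

The $\tau$ corresponding sets in Lemma 5 therefore cover the product of the two unit balls. It follows that

$$\tau=\Omega(\varepsilon^{-h^2/1024})=\Omega(\gamma^{-h^2/1024}).$$

As $\varepsilon\to0$ we have $\tau\to\infty$, so $\gamma\to0$ by Theorem 3. For small $\varepsilon$, we conclude that $\tau\ge\gamma^{-h^2/2048}$. □

Running the same proof with $l=k$ and $\nu=n=136b^2k$ gives classes with $m=4nk$ and $\tau\ge\gamma^{-cnk}$. In that case the estimates survive small perturbations of all the $M_r$. Genericity alone therefore cannot remove the lower bound.

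**Theorem 5.** *If $(d+1)k<n$, then $\tau=1$ generically. If $(d+1)k\ge n$, then $\tau>1$ on a nonempty open set of classes.*

*Proof.* Suppose $(d+1)k<n$. Let $\mathcal C$ be the compact set of unit matrices in $\mathcal K$ with at most $k$ negative eigenvalues. It contains every unit $Z\in\mathcal K$ such that $P^\perp ZP^\perp\succeq0$ for some $P\in\mathcal T_{n;k}$. If $0\notin\operatorname{conv}\mathcal C$, a separating functional is good for all $P$, and $\tau=1$.

Otherwise, take a shortest relation $Z_0+\dots+Z_j=0$ among positive multiples of elements of $\mathcal C$. A second, independent linear relation could be used to shorten it. So these matrices span a space of dimension $j$, and $1\le j\le d$.

Their positive and negative parts satisfy $\sum_iZ_i^+=\sum_iZ_i^-$. This matrix has rank at most $w=(j+1)k<n$, and its range contains the range of each $Z_i$. Hence, for some $w$-dimensional subspace $W\subset\mathbb R^n$, the measurements have nullity at least $j$ on the symmetric matrices supported on $W$.

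For fixed $W$, this is a rank condition on an $m\times\frac{w(w+1)}2$ matrix. It has codimension $j\big(m-\frac{w(w+1)}2+j\big)$ among classes. Since $d-j<n-w$,

$$m-\frac{w(w+1)}2+j=\frac{(n-w)(n+w+1)}2-(d-j)>w(n-w).$$

The subspaces $W$ form a family of dimension $w(n-w)$. So the exceptional classes lie in a semialgebraic set of positive codimension.

Now suppose $(d+1)k\ge n$, and put $j=\lceil n/k\rceil-1$, so that $1\le j\le d$. Write $I=P_0+\dots+P_j$ with nonzero coordinate projections of rank at most $k$. The matrices $Z_i=I-(j+1)P_i$ are nonsingular, have at most $k$ negative eigenvalues each, and sum to zero. Choose a class whose kernel contains them. For every nearby class, their orthogonal projections $Z_i'$ onto its kernel have the same three properties.

Choose $X_i\succeq(Z_i')^-$ of rank $k$. Then $X_i+Z_i'\succeq0$. An objective $N$ recovering every $X_i$ would satisfy $\langle N,Z_i'\rangle>0$ for all $i$, which contradicts $\sum_iZ_i'=0$. □

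## Randomized Algorithm

Molybog and Lavaei (2019) tested a heuristic that samples uniform projections of rank $n-k$. Changing the rank to $s$ gives the following procedure.

**Algorithm 1.**

1. Draw a standard Gaussian $G\in\mathbb R^{n\times s}$ and set $N=G(G^TG)^{-1}G^T$.
2. Solve (3). If the result is an optimal solution of rank $k$, return it. Otherwise go to step 1.

By Lemmas 1 and 4, on every feasible instance of every class with $\gamma>0$, the expected number of programs solved is at most

$$\Big(\frac{C\sqrt k\,d^{13}}{\gamma}\Big)^{k\sqrt{2d}}.$$

This bound does not involve $n$, and the algorithm does not need to know $\gamma$. If a lower bound on $\gamma$ is known, one can stop after $\lceil\Gamma^{ks}\log(1/\beta)\rceil$ rounds and report infeasibility, with error probability at most $\beta$.

## Conclusion

As the conditioning $\gamma$ of the measurements tends to zero, the worst-case number of SDP relaxations for the SARF problem grows as $\gamma^{-\Theta(\min\{d,k\sqrt d\})}$ in the range of Theorem 1(b). For generic measurements, one relaxation suffices exactly when $(d+1)k<n$. Three questions remain open:

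- Can the factor $d^{13}$ be removed from the base in (4)?
- Can projections of rank exactly $n-k$ also achieve an exponent of order $k\sqrt d$?
- Can the single objective of Theorem 5 be computed in polynomial time?
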